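# Minimax-Optimal Locally Private Logistic Regression with Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study logistic regression under local differential privacy (LDP) when the covariate vector is missing with a probability that depends on the label. Ono and Minami bounded the excess risk by a variance term of order $\log n/\sqrt n$ plus a bias term, and asked about tightness and lower bounds. We determine the minimax excess risk for every sample size, dimension, privacy budget and pair of missing rates, up to constants that depend only on the radius of the parameter set. The lower bounds cover fully interactive protocols that know the missing rates. The matching algorithm does not know them and takes one message from each user. We also determine the extra cost of requiring the estimate to lie in the parameter set.

**Keywords:** missing data, local differential privacy, logistic regression, minimax risk

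## 1. Introduction

Logistic regression describes how a binary label $y$ depends on a covariate $x\in\mathbb R^d$. In a survey, $x$ is often unavailable, and the chance of this may differ between the two labels. If the respondents do not trust the aggregator, they must hide both their values and whether a value is missing. LDP with budget $\epsilon$ formalizes this requirement.

Ono and Minami [1] posed this problem for $d=1$. They estimate the missing rates and then run private stochastic gradient descent (SGD) with inverse probability weights. On a fixed parameter ball and with tuned steps, their Theorem 1 bounds the excess risk of the last iterate by

$$O\big(B\log n/\sqrt n+b\log n\big),\tag{1}$$

where $B$ bounds the perturbed gradients and $b$ bounds their bias. Let $p$ be the smaller of the two probabilities that $x$ is observed. Even with exact weights, averaged iterates and an optimal vector randomizer [2, 3], the general convex analysis gives only

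$$\frac1p\sqrt{\frac{d}{n\min\{\epsilon^2,\epsilon,d\}}}.\tag{2}$$

Our goal is to find the true rate. Put $\gamma=(e^\epsilon-1)(1-e^{-\epsilon})$, which is of order $\epsilon^2$ for $\epsilon\le1$ and $e^\epsilon$ for $\epsilon\ge1$. We show that the minimax excess risk is of order

$$\min\left\{1,\ \sqrt{\frac{d}{np^2\gamma}}+\frac{d^2}{np\log(e+d^3\gamma/n)}+\frac d{np},\ \ \frac1{(np\log(1+p\gamma))^{1/3}}+\frac1{\sqrt{np}}\right\}.\tag{3}$$

In the setting of [1] this is $\min\{1,\ 1/(p\sqrt{n\gamma})+1/(np)\}$. The logarithm and the bias term of (1) both disappear. Moreover, the risk falls exponentially in $\epsilon$ until it reaches the non-private rate, whereas (2) never falls below $1/(p\sqrt n)$. To our knowledge, (3) is new for large $\epsilon$ even when no data are missing.

In the hardest instances, few users hold an informative record. We therefore build a randomizer whose variance adapts to the size of its input, and we prove a matching information inequality for rare events. Section 7 identifies the earlier techniques that we use.

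## 2. Local Differential Privacy

Each of $n$ users holds one record. A protocol has finitely many steps. In each step, a user selected on the basis of the current transcript publishes a message, whose conditional law depends only on her record and that transcript. Public randomness is part of the transcript.

**Definition 1** (fully interactive $\epsilon$-LDP [4]). A protocol is $\epsilon$-LDP if replacing one record changes the probability of any set of transcripts by a factor of at most $e^\epsilon$.

Throughout, $\epsilon>0$ and

$$\psi(q)=\log(1+q\gamma).$$

By concavity, $\psi(tq)\ge t\psi(q)$ for $t\in[0,1]$. Norms are Euclidean or operator norms, $\|a\|_A^2=a^\top Aa$, and $\Pi_t$ is the projection onto the centered ball $\mathbb B_t$ of radius $t$. The symbols $\lesssim,\asymp,c,C$ involve absolute constants in this section. Later they may also depend on the radius $R$ of the parameter set.

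Algorithm 1 extends the half-space sampling of Duchi et al. [5] to several scales. Its parameter $q$ is a guess of $\mathbb E\|v\|^2/M^2$.

> **Algorithm 1: Multiscale Sampling $\mathcal Q(v;M,q)$**
>
> **Input:** $v\in\mathbb R^D$ with $\|v\|\le M$, and $q\in(0,1]$.
>
> 1. Set $s=\max\{1,\lfloor\log_{16}(q\gamma)\rfloor\}$, $\kappa=(e^\epsilon-1)/4^{s+1}$, $\tau=\min\{1/2,\kappa\}$ and $J=\lfloor\log_2(\kappa/\tau)\rfloor$.
> 2. With probability $\tau$, let $j$ be the largest index in $\{0,\dots,J\}$ with $\|v\|\le2^{-j}M$. Draw $G_1,\dots,G_{2s}$ independently with density $1+2^jM^{-1}\|v\|\operatorname{sign}\langle g,v\rangle$ relative to $N(0,I_D)$.
> 3. Otherwise, draw $j\in\{0,\dots,J\}$ with probability $w_j=2^j/(2^{J+1}-1)$, and draw $G_1,\dots,G_{2s}$ independently from $N(0,I_D)$.
> 4. Set $S=2^{-j}M$, $U=\sqrt{\pi/2}\,\frac Ss\sum_{l\le s}G_l$ and $U'=\sqrt{\pi/2}\,\frac Ss\sum_{l>s}G_l$.
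>
> **Output:** $\tilde v=U/\tau$ and $\tilde V=(UU'^\top+U'U^\top)/(2\tau)$.

**Lemma 1.** *Algorithm 1 is $\epsilon$-LDP, with $\mathbb E[\tilde v\mid v]=v$ and $\mathbb E[\tilde V\mid v]=vv^\top$. Let $v$ be random and put $W=1+D/\psi(q)$.*

*(a) $\mathbb E\|\tilde v\|^2\lesssim W(\mathbb E\|v\|^2+qM^2)$.*

*(b) Suppose $\mathbb Evv^\top\preceq I$ and $qM^2\le D$. For $0<\delta\le1$, the mean $\bar V$ of $n'$ independent copies of $\tilde V$ satisfies*

$$\Pr\big(\|\bar V-\mathbb Evv^\top\|>\delta\big)\le2\cdot9^D\exp\left(-\frac{cn'\delta^2}{M^2W}\right).$$

*Proof.* Relative to counting measure times Gaussian measure, the density of $(j,G_1,\dots,G_{2s})$ lies between $(1-\tau)w_j$ and $(1-\tau)w_j+\tau4^s$. Privacy follows from

$$\frac{\tau4^s}{(1-\tau)w_j}\le4^{s+1}\tau2^J\le e^\epsilon-1.$$

Given $v$, the branch and $j$, the vectors $U,U'$ are independent. Their common mean $v_0$ is $v$ in step 2 and $0$ in step 3. This gives unbiasedness.

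In step 2 we have $\|v\|\le S\le\max\{2\|v\|,2^{-J}M\}$. Since $w_j\le2^{j-J}$,

$$\tau\,\mathbb E\|v\|^2\le\mathbb ES^2\le4\tau\,\mathbb E\|v\|^2+3\cdot2^{-J}M^2.$$

If $\kappa\ge1/2$, then $\tau=1/2$ and $2^J\ge\kappa$. Otherwise $S/\tau=M/\kappa$. As $\gamma\le\min\{e^\epsilon-1,(e^\epsilon-1)^2\}$, both cases give

$$\mathbb ES^2/\tau^2\lesssim\mathbb E\|v\|^2+16^sM^2/\gamma,\qquad1/\tau\le2+16^s/\gamma.$$

If $q\gamma\ge16$, then $16^s/\gamma\le q$ and $s\gtrsim\psi(q)$. If $q\gamma<16$, then $s=1$, $\psi(q)\le\log17$ and $1/\gamma\le q/\psi(q)$. In either case,

$$\Big(1+\frac Ds\Big)\frac{\mathbb ES^2}{\tau^2}\lesssim W(\mathbb E\|v\|^2+qM^2),\qquad\frac1\tau\lesssim W.\tag{4}$$

The density perturbation in step 2 is odd, so $\mathbb E\|G_l\|^2=D$ in both branches. Hence $\mathbb E\|U\|^2\le\tau\mathbb E\|v\|^2+\frac{\pi D}{2s}\mathbb ES^2$, and (4) gives (a).

For (b), fix a unit vector $a$. Each $G_l$ has density at most twice the Gaussian one. So, under the same conditioning as above, $\langle U-v_0,a\rangle$ is sub-Gaussian with scale $CS/\sqrt s$. For integers $l\ge2$, the conditional $l$-th absolute moment of $\langle U,a\rangle\langle U',a\rangle$ is therefore at most $C^l(\langle v_0,a\rangle^{2l}+l!\,(S^2/s)^l)$. Using $\mathbb E\langle v,a\rangle^2\le1$, and then (4) with $\mathbb E\|v\|^2+qM^2\le2D$, we get

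$$\mathbb E|a^\top\tilde Va|^l\le C^l\,l!\Big(\frac{M^2}\tau\Big)^{l-2}M^2\Big(\frac1\tau+\frac{\mathbb ES^2}{\tau^2s^2}\Big)\le l!\,K^{l-1},\qquad K=C'M^2W.$$

Under this moment condition, Bernstein's inequality bounds the probability that the sample mean deviates by more than $t$ by $2\exp(-n't^2/(4K+2Kt))$. The unit sphere has a $1/4$-net of size at most $9^D$, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on that net. A union bound with $t=\delta/2$ proves (b). □

## 3. Problem Formulation

Fix $R>0$. The triples $(x_i,y_i,m_i)$ are i.i.d. The covariate $x$ has an arbitrary unknown law on the unit ball of $\mathbb R^d$. With $x'=(1,x)$ and $\sigma(t)=1/(1+e^{-t})$,

$$\Pr(y=1\mid x)=\sigma(\langle\beta^*,x'\rangle),\quad\beta^*\in\mathbb B_R,\qquad\Pr(m=0\mid x,y)=p_y\in(0,1].$$

A user's record contains $(y,m)\in\{0,1\}^2$, and it contains $x$ exactly when $m=0$. We write $p=\min\{p_0,p_1\}$ and $\bar p=\max\{p_0,p_1\}$. The model of [1] is a special case with $d=1$ and $R=\sqrt2$.

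Let $\mathcal L_{\rm CE}$ be the expected cross entropy on complete data. The excess risk $\mathcal E(\beta)=\mathcal L_{\rm CE}(\beta)-\mathcal L_{\rm CE}(\beta^*)$ is the expected Kullback–Leibler divergence between the true and fitted label distributions. Since $\sigma'\le1/4$,

$$\mathcal E(\beta)\le\mathcal P(\beta)/8,\qquad\text{where }\mathcal P(\beta)=\mathbb E_x\langle\beta-\beta^*,x'\rangle^2.$$

For fixed $(p_0,p_1)$, define the minimax risk

$$\mathfrak R_n=\inf_{\epsilon\text{-LDP protocols},\ \hat\beta}\ \ \sup_{\text{law of }x,\ \beta^*}\ \mathbb E\,\mathcal E(\hat\beta),$$

where $\hat\beta\in\mathbb R^{d+1}$ is computed from the transcript. Define $\mathfrak R_n^{\rm ball}$ in the same way with the requirement $\hat\beta\in\mathbb B_R$.

The rates are simplest to describe through sample sizes. For a target risk $r\in(0,1]$, let $k_r=\min\{d,1/r\}$ and

$$N_p(r)=\frac{k_r}{pr}\Big(1+\frac{k_r}{\psi(pk_rr)}\Big),\qquad N'_{\bar p}(r)=\frac1{\bar pr}\Big(1+\frac d{\psi(\bar pr)}\Big).$$

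Let $\rho_n(p)$ solve $N_p(r)=n$, with $\rho_n(p)=1$ if $n\le N_p(1)$. Define $\rho'_n(\bar p)$ from $N'_{\bar p}$ in the same way.

The function $rN_p(r)$ is nonincreasing, and $N_{\hat p}\le4N_p$ when $\hat p\ge p/2$. Also $N_p(1)\ge1/p+1/(p^2\gamma)$. Hence, for $L\ge1$ and $\hat p\ge p/2$,

$$\rho_{n/L}(\hat p)\le4L\rho_n(p),\qquad\rho_n(p)\ge\min\Big\{1,\frac1{np}+\frac1{np^2\gamma}\Big\}.\tag{5}$$

The first inequality holds for $\rho'$ by the same argument.

The quantity $\rho_n(p)$ has the order (3). Indeed, the formula for $N_p$ is increasing in $k_r$, so we may solve with $k_r$ replaced by $1/r$ and by $d$, and take the smaller solution. The first choice gives the last entry of (3). For the second, the equation $d^2/(pr\psi(pdr))=n$ reads $w\log(1+w)=u$, where $w=pdr\gamma$ and $u=d^3\gamma/n$. Its solution is $w\asymp\sqrt u+u/\log(e+u)$. Adding the solution of $d/(pr)=n$ gives the middle entry. Likewise,

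$$\rho'_n(\bar p)\asymp\min\Big\{1,\ \sqrt{\frac d{n\bar p^2\gamma}}+\frac d{n\bar p\log(e+d\gamma/n)}+\frac1{n\bar p}\Big\}.$$

## 4. LDP-based Logistic Regression

We first give an algorithm that receives approximate inverse probability weights [6]. We then add a phase that estimates those weights.

### 4.1 Preconditioned Regression

Let $\omega\in[0,1]$ be a function of the record that vanishes when $m=1$, and let $\hat p\in(0,1]$. Define the relative error $\phi$ of the weights by

$$\mathbb E[\omega\mid x,y]=\hat p\,(1+\phi(x,y)).\tag{6}$$

Algorithm 2 reduces the dimension if necessary, learns a preconditioner, and runs SGD. Below, $L$ is a sufficiently large absolute constant and $\mu=\sigma'(\sqrt2R)$. Every call to $\mathcal Q$ uses a new user. A user with $m=1$ feeds it the zero vector.

> **Algorithm 2: Preconditioned Regression**
>
> **Input:** $n$ users, $\omega$ and $\hat p$.
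>
> 1. Set $r=\rho_{n/L}(\hat p)$. If $r=1$, output $0$. Otherwise set $k=k_r$, $D=\lfloor k\rfloor+1$, $\lambda=\hat pr$ and $q=k\lambda$.
> 2. If $d\le1/r$, let $\Phi=I_{d+1}$. Otherwise publish $\Phi\in\mathbb R^{D\times(d+1)}$ with independent $N(0,1/D)$ entries. Users work with $z=\Pi_1(\Phi x'/\sqrt2)$.
> 3. Set $T=\lceil\log_2(2/r)\rceil$, $\lambda_j=2^j\lambda$, $\delta_j=1/(8j^2)$ and $A_T=2\lambda_TI$. For $j=T,\dots,1$:
>    - $\lfloor n/(4j^2)\rfloor$ users run $\mathcal Q(\sqrt\omega A_j^{-1/2}z;\lambda_j^{-1/2},q)$. Let $\bar V_j$ be the mean of their matrix outputs.
>    - Form $\bar A=A_j^{1/2}\bar V_jA_j^{1/2}+\delta_jA_j+\lambda_{j-1}I$.
>    - If $\bar A\succeq\lambda_{j-1}I$ and $A_j/4\preceq\bar A\preceq(1+2\delta_j)A_j$, set $A_{j-1}=\bar A$. Otherwise set $A_{j-1}=A_j$.
> 4. Set $A=A_0$ and $\theta^{(0)}=0$. For $i=1,\dots,\lceil n/2\rceil$:
>    - A user computes $g_i=\omega(\sigma(\langle\theta^{(i-1)},z\rangle)-y)z$ and submits the vector output $\tilde v_i$ of $\mathcal Q(A^{-1/2}g_i;\lambda^{-1/2},q)$.
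>    - With $\eta_i=8/(\mu(i+1))$, let $\theta^{(i)}$ be the $\|\cdot\|_A$-projection of $\theta^{(i-1)}-\eta_iA^{-1/2}\tilde v_i$ onto $\mathbb B_{\sqrt2R}$.
>
> **Output:** $\hat\beta=\Phi^\top\theta^{(\lceil n/2\rceil)}/\sqrt2$.

Step 3 uses fewer than $n/2$ users. Its test guarantees $A_j\succeq\lambda_jI$ for every transcript, so each input to $\mathcal Q$ obeys its norm bound. Since each user speaks at most once, the algorithm is $\epsilon$-LDP.

### 4.2 Regression with Unknown Missing Rates

> **Algorithm 3: Regression with Estimated Weights**
>
> If $n<3$, output $0$. Otherwise form three groups of $n_1=\lfloor n/3\rfloor$ users.
>
> 1. **Preparation phase.** Each user in the first group reports her pair $(y,m)$ with probability $e^\epsilon/(e^\epsilon+3)$, and each other pair with probability $1/(e^\epsilon+3)$. From the report frequencies $f_{ym}$, form $\hat a_{ym}=((e^\epsilon+3)f_{ym}-1)/(e^\epsilon-1)$. Set $\hat p_y=\hat a_{y0}/(\hat a_{y0}+\hat a_{y1})$ if this is a number in $(0,1]$, and $\hat p_y=1$ otherwise.
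> 2. **Main phase.** Obtain $\hat\beta$ by running Algorithm 2 on the second group, with $\hat p=\min_y\hat p_y$ and $\omega=(1-m)\hat p/\hat p_y$.
> 3. **Refitting phase.** Let $f(x)$ be $\langle\hat\beta,x'\rangle$ clipped to $[-\sqrt2R,\sqrt2R]$. Set $\tilde p=\max_y\hat p_y$, $q'=\tilde p\rho'_n(\tilde p)$, $W'=1+(d+1)/\psi(q')$ and $\eta=c_0/W'$, where $c_0=c_0(R)$ is small. Start at $\beta^{(0)}=0$. User $i$ of the third group submits the vector output $\tilde v_i$ of
> $$\mathcal Q\big((1-m)(\langle\beta^{(i-1)},x'\rangle-f(x))x';\,4R,\,q'\big),$$
> and the aggregator sets $\beta^{(i)}=\Pi_R(\beta^{(i-1)}-\eta\tilde v_i)$.
>
> **Output:** $\hat\beta$ and $\bar\beta=n_1^{-1}\sum_{i=0}^{n_1-1}\beta^{(i)}\in\mathbb B_R$.

Again each user sends at most one $\epsilon$-LDP message, so the whole protocol is $\epsilon$-LDP.

## 5. Utility Analysis

Our main result characterizes both minimax risks.

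**Theorem 1.** *For all $n,d\ge1$, $\epsilon>0$ and $p_0,p_1\in(0,1]$,*

$$\mathfrak R_n\asymp\rho_n(p),\qquad\mathfrak R_n^{\rm ball}\asymp\rho_n(p)+\rho'_n(\bar p),$$

*with constants that depend only on $R$. The outputs $\hat\beta$ and $\bar\beta$ of Algorithm 3 attain the respective rates without knowing $p_0,p_1$. The first lower bound also holds for arbitrary nonlinear predictors.*

The two missing rates play different roles. The less observed label determines the cost of prediction. The more observed label determines the extra cost of staying in $\mathbb B_R$, because refitting needs covariates but no labels. When $d\le1/r$, concavity of $\psi$ gives $N'_{\bar p}(r)\le N_p(r)$. The two risks therefore have the same order whenever $d\le1/\rho_n(p)$, and in particular for $d=1$.

The upper bounds rest on the following counterpart of (1).

**Theorem 2.** *Suppose that (6) holds with $|\phi|\le1/2$, and let $\chi^2=\mathbb E\phi(x,y)^2$. The output of Algorithm 2 satisfies*

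$$\mathbb E\,\mathcal E(\hat\beta)\le\tfrac18\mathbb E\,\mathcal P(\hat\beta)\lesssim\rho_n(\hat p)+\chi^2.$$

Following [1], we call the two summands the variance term and the bias term. In [1], the quantity $b$ for weighted gradients is a constant times $\max|\phi|$. Thus $b\log n$ is replaced by $O(b^2)$, still for a last iterate. Theorem 2 uses the missingness mechanism only through (6), so it also applies when missingness depends on $x$.

We prove Theorem 2 in Section 5.1, the upper bounds of Theorem 1 in Sections 5.2 and 5.3, and its lower bounds in Section 6.

### 5.1 Variance Term

If $r=1$, then $\mathcal P(0)\le2R^2\lesssim\rho_n(\hat p)$ by (5). Assume $r<1$ and put $W=1+D/\psi(q)$. Since $n=LN_{\hat p}(r)$ and $k\le D\le2k$,

$$n\ge LDW/(4\lambda).\tag{7}$$

We need two lemmas. The first controls the dimension reduction. Let $\theta^\circ=\Pi_{\sqrt2R}(\sqrt2\Phi\beta^*)$ and

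$$\zeta^2=\mathbb E_x\big(\langle\theta^\circ,z\rangle-\langle\beta^*,x'\rangle\big)^2+\mathbb E_x\|z-\Phi x'/\sqrt2\|^2.$$

**Lemma 2.** *$\mathbb E_\Phi\zeta^2\lesssim r$.*

*Proof.* If $\Phi=I$, then $\zeta=0$. Otherwise $D>1/r$. Fix $x$, and put $u=x'/\sqrt2$ and $w=\sqrt2\beta^*$. The variable $\langle\Phi w,\Phi u\rangle$ has mean $\langle\beta^*,x'\rangle$ and variance at most $2\|w\|^2\|u\|^2/D$.

For a unit vector $a$, the variable $D\|\Phi a\|^2$ is chi-square with $D$ degrees of freedom. Hence $\mathbb E(\|\Phi a\|-1)^4\le\mathbb E(\|\Phi a\|^2-1)^4\lesssim D^{-2}$. The projections move $\Phi u$ and $\Phi w$ by at most $|\|\Phi u\|-\|u\||$ and $|\|\Phi w\|-\|w\||$, respectively. So $\mathbb E\|z-\Phi u\|^4+\mathbb E\|\theta^\circ-\Phi w\|^4\lesssim D^{-2}$. Apply the Cauchy–Schwarz inequality to

$$\langle\theta^\circ,z\rangle-\langle\Phi w,\Phi u\rangle=\langle\theta^\circ-\Phi w,z\rangle+\langle\Phi w,z-\Phi u\rangle$$

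and average over $x$. □

The second lemma controls the preconditioner. Making its failure probability as small as $r$ by a union bound would cost a logarithm. We instead bound the damage that a failure causes. Given $\Phi$, let $H=\mathbb E[\omega zz^\top]$. By (6),

$$\tfrac12\hat p\,\mathbb Ezz^\top\preceq H\preceq\tfrac32\hat pI.\tag{8}$$

**Lemma 3.** *There is a random $\Lambda\ge1$, determined by steps 2 and 3, such that $\mathbb E[\Lambda^2\mid\Phi]\le2$ and*

$$H/\Lambda\preceq A\preceq4(H+\Lambda\lambda I).$$

*Proof.* Put $K_j=H+\lambda_jI$. Call $A_j$ good if $K_j\preceq A_j\preceq2K_j$. By (8), $A_T$ is good. Say that round $j$ succeeds if $\|\bar V_j-A_j^{-1/2}HA_j^{-1/2}\|\le\delta_j$.

If $A_j$ is good and round $j$ succeeds, then

$$K_{j-1}\preceq\bar A\preceq K_{j-1}+2\delta_jA_j,\qquad A_j/4\preceq K_{j-1}\preceq A_j.$$

Since $2\delta_j\le1/4$, the matrix $\bar A$ passes the test and $A_{j-1}$ is good.

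If $A_j$ is good, Lemma 1(b) applies with $M^2=1/\lambda_j$, because $qM^2=2^{-j}k\le D$. As $n\ge L/r$ and $T^2\lesssim1/r$, round $j$ has at least $n/(8j^2)$ users. By (7), its conditional failure probability is at most

$$2\cdot9^D\exp(-cLD\,2^j/j^6)\le32^{-j}$$

when $L$ is large enough.

Let $j^*$ be the index of the first round to fail, with $j^*=0$ if none fails. Then $A_{j^*}$ is good, and $\Pr(j^*=j\mid\Phi)\le32^{-j}$. Set $\Lambda=4^{j^*}$, so that $\mathbb E[\Lambda^2\mid\Phi]\le\sum_{j\ge0}2^{-j}=2$. Whatever happens in the remaining rounds, the test ensures

$$A_{j^*}/\Lambda\preceq A\preceq\prod_{j\ge1}(1+2\delta_j)\,A_{j^*}\preceq2A_{j^*}.$$

Since $\lambda_{j^*}\le\Lambda\lambda$, the claim follows. □

*Proof of Theorem 2.* Condition on steps 2 and 3. Let $g$ be the weighted gradient at $\theta\in\mathbb B_{\sqrt2R}$. Write $\Delta=\theta-\theta^\circ$, $\sigma^\circ=\sigma(\langle\theta^\circ,z\rangle)$ and $\sigma^*=\sigma(\langle\beta^*,x'\rangle)$. By (6) and $\mathbb E[y\mid x]=\sigma^*$,

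$$\begin{aligned}\langle\mathbb Eg,\Delta\rangle={}&\mathbb E[\omega(\sigma(\langle\theta,z\rangle)-\sigma^\circ)\langle z,\Delta\rangle]+\mathbb E[\omega(\sigma^\circ-\sigma^*)\langle z,\Delta\rangle]\\&+\hat p\,\mathbb E[\phi\,(\sigma^*-y)\langle z,\Delta\rangle].\end{aligned}$$

The first term is at least $\mu\|\Delta\|_H^2$. By the Cauchy–Schwarz inequality, (6) and (8), the other two have absolute values at most $\sqrt{\hat p}\,\zeta\|\Delta\|_H$ and $\sqrt{2\hat p}\,\chi\|\Delta\|_H$. Put $E_0=\Lambda\lambda+\hat p(\zeta^2+\chi^2)$. Young's inequality, Lemma 3 and $\|\Delta\|\le2\sqrt2R$ give

$$\langle\mathbb Eg,\Delta\rangle\ge\frac\mu2\|\Delta\|_H^2-C\hat p(\zeta^2+\chi^2)\ge\frac\mu8\|\Delta\|_A^2-CE_0.$$

Next, $\mathbb E\|A^{-1/2}g\|^2\le\operatorname{tr}(A^{-1}H)\le\Lambda D$. Lemma 1(a) and (7) therefore give $\mathbb E\|\tilde v_i\|^2\lesssim\Lambda DW\lesssim nE_0$.

Let $a_i=\mathbb E\|\theta^{(i)}-\theta^\circ\|_A^2$. The projection is nonexpansive in $\|\cdot\|_A$, so expanding the square yields

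$$a_i\le\Big(1-\frac2{i+1}\Big)a_{i-1}+\frac{CE_0}{i+1}+\frac{CnE_0}{(i+1)^2}.$$

Multiplying by $i(i+1)$ and summing gives $a_{\lceil n/2\rceil}\lesssim E_0$.

Finally, for $\Delta=\theta^{(\lceil n/2\rceil)}-\theta^\circ$, the definition of $\zeta$, (8) and Lemma 3 give

$$\mathcal P(\hat\beta)\lesssim\mathbb E_x\langle\Delta,z\rangle^2+\zeta^2\le2\Lambda\|\Delta\|_A^2/\hat p+\zeta^2.$$

Its conditional expectation is $O(\Lambda^2(r+\zeta^2+\chi^2))$. Average over step 3 by Lemma 3, and then over $\Phi$ by Lemma 2. The result is $O(r+\chi^2)$, and $r\lesssim\rho_n(\hat p)$ by (5). □

### 5.2 Bias Term

We now show that the bias caused by estimating the weights is absorbed by the variance term. The case $n<3$ is immediate from (5).

The estimate $\hat a_{ym}$ is unbiased for $a_{ym}=\Pr(y,m)$, and

$$\operatorname{Var}\hat a_{ym}\le\frac{(e^\epsilon+3)(1+(e^\epsilon-1)a_{ym})}{n_1(e^\epsilon-1)^2}\lesssim\frac{a_{ym}+1/\gamma}n.$$

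Each label has probability at least $\sigma(-\sqrt2R)$ given $x$, so $a_{y0}\gtrsim p$. Let $\Xi$ be the largest relative error of the four estimates $\hat a_{y0}$ and $\hat a_{y0}+\hat a_{y1}$, for $y\in\{0,1\}$. By (5),

$$\mathbb E\min\{\Xi^2,1\}\lesssim\min\Big\{1,\frac1{np}+\frac1{np^2\gamma}\Big\}\le\rho_n(p).\tag{9}$$

Condition on the preparation phase. If $\Xi\le1/10$, then $\phi=p_y/\hat p_y-1$ satisfies $|\phi|\le3\Xi$. (Capping $\hat p_y$ at 1 only moves it toward $p_y$.) In particular $\hat p\ge p/2$, so Theorem 2 and (5) give $\mathbb E\mathcal P(\hat\beta)\lesssim\rho_n(p)+\Xi^2$.

If $\Xi>1/10$, we still have $\mathbb E\mathcal P(\hat\beta)\lesssim1$. Indeed, either $\hat\beta=0$, or $|\langle\hat\beta,x'\rangle|\le R\|\Phi x'\|$ with $\mathbb E\|\Phi x'\|^2\le2$. Combining the two cases with (9),

$$\mathbb E\,\mathcal P(\hat\beta)\lesssim\rho_n(p).\tag{10}$$

This is the first upper bound of Theorem 1.

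### 5.3 Refitting Term

Since $\bar\beta\in\mathbb B_R$, the event $\Xi>1/10$ contributes $O(\rho_n(p))$ to its risk, by (9). Condition on the first two phases and assume $\Xi\le1/10$. Then $\bar p/2\le\tilde p\le2\bar p$, so $\rho'_n(\tilde p)\lesssim\rho'_n(\bar p)$. If $\rho'_n(\tilde p)=1$, the desired bound is trivial. Otherwise the definition of $\rho'$ gives $W'/n\le2q'$.

Consider the convex function $F(\beta)=\mathbb E[(1-m)(\langle\beta,x'\rangle-f(x))^2]$. The input $v$ to $\mathcal Q$ at $\beta$ satisfies $\mathbb Ev=\nabla F(\beta)/2$ and $\mathbb E\|v\|^2\le2F(\beta)$. By Lemma 1(a), $\eta\,\mathbb E\|\tilde v\|^2\le(F(\beta)+q')/2$ when $c_0$ is small. Convexity then gives

$$\mathbb E\|\beta^{(i)}-\beta^*\|^2\le\mathbb E\|\beta^{(i-1)}-\beta^*\|^2-\frac\eta2\mathbb EF(\beta^{(i-1)})+\eta F(\beta^*)+\frac{\eta q'}2.$$

Summing and applying Jensen's inequality,

$$\mathbb EF(\bar\beta)\le2F(\beta^*)+q'+\frac{2R^2}{\eta n_1}\lesssim F(\beta^*)+q'.$$

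For every $x$ we have $\sigma(-\sqrt2R)\,\bar p\le\Pr(m=0\mid x)\le\bar p$. Hence $\bar p\,\mathcal P(\bar\beta)\lesssim F(\bar\beta)+F(\beta^*)$. Also $F(\beta^*)\le\bar p\,\mathcal P(\hat\beta)$, because clipping cannot increase the error. Together with (10), this yields $\mathbb E\mathcal P(\bar\beta)\lesssim\rho_n(p)+\rho'_n(\bar p)$, the second upper bound.

## 6. Lower Bounds

We first bound what a private message can reveal about a rare event.

**Lemma 4.** *Let $O$ be a random record with finitely many values, and let $Z$ be the output of an $\epsilon$-LDP channel applied to $O$. Let $E$ be an event determined by $O$ with $0<\Pr(E)\le q$. Suppose that a vector $\xi(O)$ vanishes outside $E$ and that $\mathbb E[\exp(\langle a,\xi\rangle^2/\nu^2)\mid E]\le2$ for all unit vectors $a$. Then*

$$\mathbb E\big\|\mathbb E[\xi\mid Z]-\mathbb E\xi\big\|^2\lesssim\nu^2q\,\psi(q).$$

*Proof.* By monotonicity we may take $q=\Pr(E)$. Let $L_Z(o)=\Pr(O=o\mid Z)/\Pr(O=o)$ and $l=\min_oL_Z(o)$. Write $\mathbb E_O$ for integration under the marginal law of $O$ with $Z$ held fixed. Privacy and $\mathbb E_OL_Z=1$ imply

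$$e^{-\epsilon}\le l\le1,\qquad0\le L_Z-l\le e^\epsilon-1.$$

Put $h=(L_Z-l)\mathbf 1_E$ and $t=\mathbb E_Oh\le1$. Since $\mathbb EL_Z(o)=1$ for each $o$, we have $\mathbb Et\le q(1-e^{-\epsilon})$. Moreover,

$$\mathbb E[\xi\mid Z]-\mathbb E\xi=\mathbb E_O[h\xi]-(1-l)\mathbb E\xi.$$

Let $K=2q(e^\epsilon-1)$. For $t>0$, apply Jensen's inequality under the density $h/t$, in the direction of $\mathbb E_O[h\xi]$. This gives $\exp(\|\mathbb E_O[h\xi]\|^2/(t\nu)^2)\le K/t$. As $t\log(1+K/t)$ increases in $t$,

$$\|\mathbb E_O[h\xi]\|^2\le\nu^2t^2\log(1+K/t)\le\nu^2t\log(1+K).$$

The final bound also holds when $t=0$. By concavity of the logarithm, its expectation is at most

$$\nu^2q(1-e^{-\epsilon})\log(1+K)\le\nu^2q\log(1+2q\gamma)\le2\nu^2q\psi(q).$$

Finally, $\|\mathbb E\xi\|\le q\nu$ and $(1-l)^2\le\min\{1,\gamma\}$. So the squared norm of the remaining term is at most $\nu^2q\min\{1,q\gamma\}\le2\nu^2q\psi(q)$. □

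The next lemma passes from one channel to a fully interactive protocol.

**Lemma 5.** *Let $\theta$ be uniform on $[-a,a]^k$. Given $\theta$, let the records be i.i.d. with positive smooth probabilities $P_\theta$ on a fixed finite set, and put $\dot\ell_\theta=\nabla_\theta\log P_\theta$. Suppose that $\mathbb E_\theta\|\mathbb E_\theta[\dot\ell_\theta(O)\mid Z]\|^2\le\mathcal I$ for every $\theta$ and every $\epsilon$-LDP channel $O\mapsto Z$. Then every bounded output $\hat\theta$ of an $\epsilon$-LDP protocol satisfies*

$$\mathbb E\langle\hat\theta,\theta\rangle\le\tfrac12a^2\sqrt{n\mathcal I}\ \sup\|\hat\theta\|.$$

*Proof.* Group the conditional densities of the messages by user. Given records $o_1,\dots,o_n$, the transcript $Z$ then has a density of the form $\prod_if_i(Z,o_i)$. Hence, for fixed $\theta$, the records are independent given $Z$.

The score of $Z$ is $\dot\ell^Z_\theta=\sum_i\mathbb E_\theta[\dot\ell_\theta(O_i)\mid Z]$. By conditional independence, the cross terms in its second moment equal $\mathbb E_\theta\langle\dot\ell_\theta(O_i),\dot\ell_\theta(O_j)\rangle=0$. Averaging over the other records shows that $O_i\mapsto Z$ is an $\epsilon$-LDP channel. Therefore $\mathbb E_\theta\|\dot\ell^Z_\theta\|^2\le n\mathcal I$. Integration by parts in each coordinate gives

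$$\mathbb E\langle\hat\theta,\theta\rangle=\sum_j\mathbb E\Big[\frac{a^2-\theta_j^2}2\,\partial_j\mathbb E_\theta\hat\theta_j\Big]=\sum_j\mathbb E\Big[\frac{a^2-\theta_j^2}2\,\hat\theta_j\,\dot\ell^Z_{\theta,j}\Big].$$

The Cauchy–Schwarz inequality completes the proof. □

### 6.1 Hard Instances

By exchanging the labels and negating $\beta^*$ if necessary, assume $p_1=p$. Choose an integer $1\le k\le d$, a number $\delta\in(0,1/2]$ and a switch $\iota\in\{0,1\}$. Only the first $k$ coordinates of $x$ are used. Put $R_0=\min\{1,R\}/2$, and let $\theta$ be uniform on $[-R_0/\sqrt k,R_0/\sqrt k]^k$.

Under $Q_\theta$, let $x=0$ with probability $1-\delta$. Otherwise, let $x$ have the product law on $\{\pm k^{-1/2}\}^k$ with mean $\iota\theta$. Let $y$ be a fair coin, and set

$$\Pr(x\mid y=0)=Q_\theta(x),\qquad\Pr(x\mid y=1)=Q_\theta(x)e^{\langle\theta,x\rangle}/\Gamma_\theta,$$

where $\Gamma_\theta$ is the normalizing constant. This is a logistic model with $\beta^*=(-\log\Gamma_\theta,\theta)$. Since $|\log\Gamma_\theta|\le R_0$, we have $\beta^*\in\mathbb B_R$, and all true logits lie in $[-1,1]$.

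For either label, $\Pr(x\ne0\mid y)\le e\delta$. Given $y$ and $x\ne0$, the coordinates of $x$ are independent. The mean of $x_j$ is within $|\theta_j|/k$ of $\iota\theta_j$, because the derivative of a tilted mean is a variance, here at most $1/k$.

The probabilities of incomplete records do not depend on $\theta$. The score of a record is therefore

$$\dot\ell_\theta=(1-m)\xi(x)+(1-m)yx-(1-m)y\nabla\log\Gamma_\theta,\tag{11}$$

where

$$\xi_j(x)=\partial_j\log Q_\theta(x)=\iota\,\mathbf 1_{x\ne0}\frac{k(x_j-\theta_j)}{1-k\theta_j^2},\qquad\nabla\log\Gamma_\theta=\mathbb E_\theta[x+\xi(x)\mid y=1].$$

The score has mean zero, so we may bound $\mathcal I$ by applying Lemma 4 to each term of (11). We use Hoeffding's lemma in the following form: a vector with independent coordinates bounded by $u$, whose mean has norm at most $u'$, satisfies the moment condition of Lemma 4 with $\nu\lesssim u+u'$.

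Since $\mathbb E\|\theta\|^2=R_0^2/3$, Lemma 5 has the following consequence. There is $c_1=c_1(R)>0$ such that, if $n\mathcal I\le c_1k^2$ and $\|\hat\theta\|\le R$, then $\mathbb E\langle\theta-\hat\theta,\theta\rangle\ge R_0^2/6$. As $\|\theta\|\le1$, this gives

$$\mathbb E\|\theta-\hat\theta\|^2\ge\mathbb E\langle\theta-\hat\theta,\theta\rangle^2\ge R_0^4/36.\tag{12}$$

### 6.2 Arbitrary Predictors

Take $\iota=0$, $r=\rho_n(p)$, $k=\lfloor k_r\rfloor$ and $\delta=c_2k_rr$, where $c_2\le1/2$ is a small constant.

The first term of (11) vanishes. The second is supported on $\{m=0,y=1,x\ne0\}$, which has probability $O(p\delta)$, and it has $\nu^2\lesssim1/k$. The third is supported on an event of probability at most $p$, and it has $\nu\lesssim\delta/k$. Using $\delta\psi(p)\le\psi(p\delta)$, Lemma 4 gives the bound $O(p\delta\psi(p\delta)/k)$. Jensen's inequality also gives the bound $\mathbb E\|\dot\ell_\theta\|^2\lesssim p\delta$. So we may take

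$$\mathcal I\lesssim\frac{p\delta}k\min\{k,\psi(p\delta)\}\lesssim c_2\,pr\min\{k_r,\psi(pk_rr)\}.$$

Since $n\le N_p(r)\le2k_r^2/(pr\min\{k_r,\psi(pk_rr)\})$, we obtain $n\mathcal I\lesssim c_2k^2$. Thus (12) applies for small $c_2$.

Let $f$ be any estimated logit function, $\bar f$ its clipping to $[-1,1]$, and $f^*$ the true logit. By Pinsker's inequality, the excess risk is at least

$$2\,\mathbb E_x(\sigma(f)-\sigma(f^*))^2\gtrsim\mathbb E_x(\bar f-f^*)^2\ge\frac\delta2\,\mathbb E_{\rm unif}(\bar f-f^*)^2,$$

where the last expectation is uniform on $\{\pm k^{-1/2}\}^k$. Under that law, the functions $\sqrt k\,x_j$ are orthonormal and $k\,\mathbb E_{\rm unif}[f^*(x)x]=\theta$. Set $\hat\theta=\Pi_R(k\,\mathbb E_{\rm unif}[\bar f(x)x])$. Bessel's inequality gives $\mathbb E_{\rm unif}(\bar f-f^*)^2\ge\|\hat\theta-\theta\|^2/k$.

By (12), the excess risk averaged over $\theta$ is $\gtrsim\delta/k\gtrsim\rho_n(p)$. Hence $\mathfrak R_n^{\rm ball}\ge\mathfrak R_n\gtrsim\rho_n(p)$.

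### 6.3 Estimates in the Parameter Ball

Let $r=\rho'_n(\bar p)$. If $\psi(\bar pr)>d$, then $r\le\min\{1,2/(n\bar p)\}\lesssim\rho_n(p)$, and Section 6.2 suffices. Otherwise $n\le2d/(\bar pr\psi(\bar pr))$. Take $\iota=1$, $k=d$ and $\delta=c_2r$.

Given $y$ and $x\ne0$, the vector $\xi$ has independent coordinates of size $O(\sqrt d)$ and a mean of norm $O(1)$. So the first term of (11) has $\nu^2\lesssim d$ on an event of probability $O(\bar p\delta)$. The second has $\nu\lesssim1$ on an event of probability $O(\bar p\delta)$. The third has $\nu\lesssim\delta$ on an event of probability at most $\bar p$. Lemma 4 gives $\mathcal I\lesssim d\bar p\delta\psi(\bar p\delta)$. Thus $n\mathcal I\lesssim c_2d^2$, and (12) applies for small $c_2$.

Write the estimate as $\hat\beta=(\hat\beta_0,\hat\theta)\in\mathbb B_R$, and let $u(x)=\langle\hat\beta-\beta^*,x'\rangle$. Both logits are bounded by $\sqrt2R$, so Pinsker's inequality gives $\mathcal E(\hat\beta)\gtrsim\mathbb E_xu(x)^2$. The law of $x$ dominates $Q_\theta/2$, and $u$ is affine. By Jensen's inequality and $1-\delta\ge\delta$,

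$$\mathbb E_xu(x)^2\ge\frac\delta2\big(u(0)^2+u(\theta)^2\big)\ge\frac\delta4\big(u(\theta)-u(0)\big)^2=\frac\delta4\langle\hat\theta-\theta,\theta\rangle^2.$$

Now (12) gives $\mathfrak R_n^{\rm ball}\gtrsim\rho'_n(\bar p)$. This completes the proof of Theorem 1. □

## 7. Related Work

**Regression with missing data.** Inverse probability weighting for missing regressors is developed in [6]. Ray Choudhury et al. [7] obtain upper and minimax lower bounds for logistic regression with coordinates missing completely at random. They assume a nondegenerate covariance and impose no privacy constraint. Our problem, the use of zero vectors for incomplete records, and the plan of estimating the weights first all come from [1].

**Regression with LDP.** Duchi et al. [5] and Duchi and Ruan [8] prove minimax and local minimax bounds with complete data. The closest work is that of Chen et al. [9], who study sequential $(\epsilon,\delta)$-LDP with $\epsilon\le1$ and complete data. They characterize linear regression for each covariate law up to polynomial factors in $d$, using a privately learned information matrix, and they extend the method to generalized linear models. They also obtain near-optimal dimension-free rates and show that these require improper estimators.

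Thus, for $p=1$ and $\epsilon\le1$, the slow rate and the benefit of leaving the ball were known phenomena. Theorem 1 gives the worst-case risk within constants for every budget and missing rate, under pure LDP and full interaction. It does not replace the distribution-specific bounds of [9].

**Algorithmic techniques.** Algorithm 1 combines half-space sampling [5], separate treatment of norm and direction [2], and an input-independent mixture component as in the privacy blanket of [10]. Recursive private preconditioning is due to Kamath et al. [11]. Random projections are used for private generalized linear models in [12]. Section 5.3 follows the self-bounding argument for smooth losses in [13].

**Lower-bound techniques.** Duchi and Rogers [3] and Barnes et al. [14] give fully interactive lower bounds at all privacy levels. The latter paper has one Fisher information bound that is exponential in $\epsilon$ and another that is linear. Lemma 4 refines its Jensen argument so that the probability of the informative event determines the transition between the two. Lemma 5 combines the transcript factorization used in [14] with the integration by parts used in score attacks [15].

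## 8. Conclusion

We determined the minimax excess risk of locally private logistic regression with label-dependent missing covariates, both with and without a norm constraint on the estimate. This answers the questions on tightness and lower bounds in [1]. The bound (1) is not tight for this problem, and unknown missing rates cost only a constant factor.

Our results assume a well-specified model and treat $R$ as fixed. The constants in our proofs grow exponentially with $R$, and we have not determined the optimal dependence on it.
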